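# Doubly Transitive Codes Achieve Capacity on Erasure Channels at Every Rate under Bit-MAP Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kudekar, Kumar, Mondelli, Pfister, Şaşoğlu and Urbanke proved that doubly transitive linear codes achieve capacity on erasure channels when their rates converge in $(0,1)$. Their bounds are governed by the blocklength, and say nothing about capacity when the rate is polynomially close to $0$ or $1$. We ask whether the blocklength matters at all, and show that it does not. A sequence of doubly transitive $(N,K)$ linear codes, over arbitrary fields, achieves capacity under bit-MAP decoding if and only if $m=\min(K,N-K)\to\infty$. Capacity here means that, for every $\epsilon>0$, almost all erased symbols are recovered when $N-K-\epsilon m$ symbols are erased on average. Quantitatively, $K$ random columns of a generator matrix have expected rank $K-O(m/\log m)$, however large $N$ is. We also give a necessary and sufficient condition for transitive codes to achieve capacity. As an application, extended primitive narrow-sense binary BCH codes achieve capacity under block-MAP decoding whenever $m\to\infty$. The proof combines a distributional form of the area theorem with the Harris inequality and global hypercontractivity.

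## I. Introduction

### A. Overview

Kudekar et al. [1] showed that symmetry can replace randomness in the construction of good erasure codes. For a doubly transitive linear code of length $N$, the extrinsic information transfer (EXIT) function rises from near $0$ to near $1$ in a window of width $O(1/\log N)$. The area theorem places this window at capacity.

Suppose instead that the dimension $K$ is $\sqrt N$, or $\log N$. The natural goal is to decode from $(1+o(1))K$ random symbols. A window of $N/\log N$ symbols is then much larger than the quantity one wants to determine. The same difficulty arises when the redundancy $N-K$ is small. So one can ask whether symmetry alone forces optimal performance *on the scale of the code's own dimension or redundancy*, with no relation to the blocklength. Our main result says that it does.

**Theorem.** Let $\mathcal C$ be a doubly transitive $(N,K)$ linear code over any field, with $m=\min(K,N-K)\ge2$. A uniformly random set of $K$ columns of a generator matrix has expected rank at least
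$$K-C\,\frac{m}{\log m},$$
where $C$ is an absolute constant. A sequence of doubly transitive codes achieves capacity under bit-MAP decoding (Definition 3) if and only if $m\to\infty$.

The field may vary along the sequence. The proof uses only the rank function, so the theorem holds for every matroid with a doubly transitive automorphism group.

We derive it from a result about all transitive codes. Reveal the symbols in random order, and record when each symbol becomes determined. Transitive codes of rate $r\le1/2$ achieve capacity exactly when these recovery times have pairwise covariances $o(r^2)$ (Theorem 12). Higher rates are covered by duality. Block-MAP decoding follows under an additional condition on the minimum distance, and for extended binary BCH codes at all rates.

### B. Rates Near Zero and One

Abbe, Shpilka and Wigderson [2] formulated what it means to achieve capacity at extreme rates, and proved it for Reed–Muller codes of very low and very high order. Their range of orders was extended in [5], [6]. Recently, Hassani, Kudekar, Mondelli and Urbanke [7] bounded the width of the EXIT transition for binary Reed–Muller codes of every order, and obtained the optimal scaling exponent at constant rate. These arguments use the polynomial or recursive structure of Reed–Muller codes. For BCH codes, Dumer and Farrell [8] treated certain sequences whose rates tend to $1$, and [1] treated constant rates.

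Less is known from symmetry alone. Section VI-E of [1] covers vanishing rates with $r\log N\to\infty$. The biased threshold inequalities of [3], [4] improve the width to $O(\rho\log(1/\rho)/\log N)$, where $\rho=\min(r,1-r)$. This is $o(\rho)$ only if $\rho=N^{-o(1)}$. We know of no earlier capacity theorem for general doubly transitive codes outside that range. At constant rate, Kumar, Calderbank and Pfister [9] weakened double transitivity to a growth condition on the orbits of a point stabilizer. Theorem 10 gives a condition of this kind at every rate.

### C. Outline of the Proof

Equal influences do not force a sharp threshold at small bias. For example, the function $x_1x_2\vee x_3x_4\vee\cdots$ on $M$ variables is invariant under a transitive group. At bias $a/\sqrt M$, its mean tends to $1-e^{-a^2/2}$. We therefore need a property of codes that general monotone functions lack.

By work of Friedgut and Bourgain [10], sharpened by Keevash, Lifshitz, Long and Minzer [11], a coarse threshold requires a *booster*. For us, this is a small set $J$ of coordinates whose disclosure noticeably helps to recover a symbol $i$. At low rate, the channel almost never delivers all of $J$. Inside the transition window, however, the decoder *recovers* all of $J$ with substantial probability, and a recovered symbol is as useful as a received one. The Harris inequality then shows that the recovery of $i$ is correlated with the recovery of some member of $J$.

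To exclude such correlations, we determine the exact distribution of the sum of the recovery times, on a logarithmic time scale. It is the same for every code of dimension $K$. This limits the total covariance, and symmetry spreads that total over many pairs. Hence there are no boosters, the threshold is sharp, and the area theorem locates it as in [1].

Section II covers EXIT functions and recovery times, and Section III covers boosters. The main results are proved in Section IV and applied in Section V. Section VI discusses their limits, and Section VII concludes.

## II. Preliminaries

Throughout, $\mathcal C$ is an $(N,K)$ linear code over an arbitrary field, with $0<K<N$ and minimum distance $d_{\min}$. We keep the term bit-MAP for symbolwise decoding over any field. We use the following conventions.

- We write $r=K/N$, $\rho=\min(r,1-r)$ and $m=\rho N$.
- For $A\subseteq[N]$, $\mathrm{rk}(A)$ is the rank of the columns of a generator matrix indexed by $A$.
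- The closure $\mathrm{cl}(A)$ consists of the indices of all columns in their span. These are the symbols determined by the symbols in $A$. If $J\subseteq\mathrm{cl}(A)$, then $\mathrm{cl}(A\cup J)=\mathrm{cl}(A)$.
- The variables $U_1,\dots,U_N$ are independent and uniform on $[0,1]$. The set $A_u=\{j:U_j\le u\}$ is the set of received positions at erasure probability $p=1-u$.
- Subsets are identified with their indicator vectors. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The Harris inequality [12] states that two bounded functions of independent random variables have non-negative covariance if both are non-decreasing, or both non-increasing, in every variable.

### A. Symmetry and EXIT Functions

**Definition 1.** A *symmetry* of $\mathcal C$ is a permutation of $[N]$ that preserves $\mathrm{rk}$. The code is *transitive*, or *doubly transitive*, if its group of symmetries is. The *suborbits* at $i$ are the orbits on $[N]\setminus\{i\}$ of the symmetries that fix $i$.

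Every permutation automorphism is a symmetry, as is the permutation underlying a monomial automorphism. A code and its dual have the same symmetries. A doubly transitive code has a single suborbit, of size $N-1$.

For a transitive code, define
$$g(u)=\Pr\big(i\in\mathrm{cl}(A_u\setminus\{i\})\big),\qquad h(p)=1-g(1-p).$$
Neither function depends on $i$. Both are strictly increasing polynomials that map $[0,1]$ onto itself. The function $h$ is the EXIT function of [1]. It is the probability that bit-MAP decoding fails to recover a symbol, given that the symbol was erased.

A block decoding failure leaves at least $d_{\min}$ symbols undetermined. So, as in [1], the block erasure probability satisfies
$$P_B(p)\le \frac{Np\,h(p)}{d_{\min}}.\tag{1}$$

**Proposition 2.** For a transitive code, the following hold.

a) $\mathbb E\,\mathrm{rk}(A_u)=N\int_0^u(1-g)$. In particular, $\int_0^1(1-g)=r$.

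b) The dual code has $g^\perp=h$ and $h^\perp=g$.

c) For $0<u\le1$ and $\ell\in\mathbb N$,
$$1-g(u)\le \frac ru,\qquad 1-g\big(1-(1-u)^\ell\big)\le(1-g(u))^\ell,\qquad \int_u^1(1-g)\le u\,\frac{1-g(u)}{g(u)}.$$

*Proof.* See Appendix I. ∎

Part a) is the area theorem [14]. Part c) uses the union-of-copies argument of Bollobás and Thomason [15].

### B. Capacity-Achieving Codes

Following [2], we measure the gap to capacity relative to $\rho$.

**Definition 3.** A sequence of transitive codes *achieves capacity under bit-MAP decoding* if
$$h^{(n)}(1-r_n-\epsilon\rho_n)\to0\qquad\text{for every }\epsilon\in(0,1/2].$$
It *achieves capacity under block-MAP decoding* if the same holds with $P_B^{(n)}$ in place of $h^{(n)}$.

When $r_n$ converges in $(0,1)$, this agrees with [1]. We use $h(p)$ rather than the bit erasure probability $p\,h(p)$ because the latter vanishes trivially when $r_n\to1$.

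Define the *deficiency* of a transitive code by
$$\delta(\mathcal C)=\frac1\rho\int_0^{1-r}h=\frac1\rho\int_0^r g.$$
The two integrals agree by Proposition 2(a). By part b), a code and its dual have the same deficiency.

**Proposition 4.** A sequence of transitive codes achieves capacity under bit-MAP decoding if and only if $\delta(\mathcal C_n)\to0$. For any transitive code, a uniformly random $K$-subset of $[N]$ has expected rank at least $K-m\,\delta(\mathcal C)$.

*Proof.* See Appendix I. ∎

### C. Recovery Times

The *recovery time* of symbol $i$ is
$$\tau_i=\min\{u:i\in\mathrm{cl}(A_u)\}.$$
It resembles the extrinsic threshold of [7], except that receiving a symbol also counts as recovering it. This choice gives an area theorem for the entire distribution. The proof is the standard time change for a jump process.

**Proposition 5.** For every code of dimension $K$, the random variable $\sum_{i=1}^N-\log(1-\tau_i)$ is distributed as a sum of $K$ independent exponential variables of mean $1$.

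*Proof.* Use the time $t=-\log(1-u)$, so that the coordinates arrive at independent exponential times of mean $1$. Let $S_t$ be the closure of the set that has arrived by time $t$. The random variable in the statement equals $\int_0^\infty(N-|S_t|)\,dt$.

No coordinate outside $S_t$ has arrived, and $S_t$ changes exactly when one of them does. Thus, given the past, the holding time in a state $S\ne[N]$ is exponential with rate $N-|S|$. Its contribution to the integral is therefore exponential with mean $1$, independently of the past. Each change raises the rank by one, so there are exactly $K$ contributions. ∎

For a transitive code, put
$$\varphi(u)=\Pr(\tau_i\le u),\qquad H_{ik}(u,v)=\mathrm{Cov}\big(\mathbf 1_{\{\tau_i\le u\}},\mathbf 1_{\{\tau_k\le v\}}\big).$$
The function $\varphi(u)=u+(1-u)g(u)$ is continuous and satisfies $\varphi\ge g$.

**Proposition 6.** For a transitive code, $H_{ik}\ge0$ and
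$$\mathrm{Cov}(\tau_i,\tau_k)=\iint_{[0,1]^2}H_{ik}(u,v)\,du\,dv.\tag{2}$$
If $k$ lies in a suborbit at $i$ of size $\omega$, then $\mathrm{Cov}(\tau_i,\tau_k)\le r/\omega$.

*Proof.* Each $\tau_k$ is non-decreasing in every $U_j$, so $H_{ik}\ge0$ by the Harris inequality. Equation (2) follows from $\tau_k=\int_0^1\mathbf 1_{\{\tau_k>u\}}du$.

Let $T_k=-\log(1-\tau_k)$. In the same way,
$$\mathrm{Cov}(T_i,T_k)=\iint\frac{H_{ik}(u,v)}{(1-u)(1-v)}\,du\,dv\ \ge\ \mathrm{Cov}(\tau_i,\tau_k)\ \ge\ 0.$$
By Proposition 5, $\sum_kT_k$ has variance $K$. Transitivity then gives $\sum_k\mathrm{Cov}(T_i,T_k)=K/N=r$. The terms of this sum are non-negative and constant on each suborbit, which proves the claim. ∎

## III. Sharp Thresholds and Boosters

Let $\mu_u$ be the product measure on $\{0,1\}^M$ in which each coordinate equals $1$ with probability $u$. A *monotone* set $\Omega$ is a non-empty proper subset of $\{0,1\}^M$ that is closed upward. For $J\subseteq[M]$, let
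$$I_J=\mu_u\{x:\ x\cup J\in\Omega,\ x\setminus J\notin\Omega\}.$$
The event here depends only on the coordinates outside $J$. For a singleton $J$, its probability is the usual influence.

The next result is a form of the theorem of Keevash, Lifshitz, Long and Minzer [11]. We need it uniformly in $u$ and $\mu_u(\Omega)$, so Appendix II gives a proof by their method.

**Theorem 7.** Let $\Omega$ be monotone, let $f(u)=\mu_u(\Omega)$, and fix $u\in(0,1)$. Put
$$\Lambda=\frac{u(1-u)f'(u)}{f(u)(1-f(u))}.$$
Then $\Lambda\ge1$, and there is a set $J$ with $1\le|J|\le2\Lambda$ and $I_J\ge e^{-15\Lambda}$.

The following lemma supplies the property that separates codes from general monotone functions. Its denominator involves the recovery probability $\varphi(u)$, which can be of order one even when the reception probability $u$ is tiny.

**Lemma 8.** For a transitive code, $u\in(0,1)$ and non-empty $J\subseteq[N]$,
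$$\Pr\big(i\in\mathrm{cl}(A_u\cup J)\setminus\mathrm{cl}(A_u)\big)\le\frac{1}{\varphi(u)^{|J|}}\sum_{k\in J}H_{ik}(u,u).$$

*Proof.* Define
$$Z_k=\mathbf 1_{\{k\in\mathrm{cl}(A_u)\}},\qquad Y=\prod_{k\in J}Z_k,\qquad W=\mathbf 1_{\{i\in\mathrm{cl}(A_u\cup J)\}}.$$
All of these are non-decreasing functions of $A_u$. If $Y=1$, then adding $J$ does not change the closure. Hence $WY=Z_iY$, and the Harris inequality gives
$$\mathbb E W\,\mathbb EY\le\mathbb E[WY]=\mathbb EZ_i\,\mathbb EY+\mathrm{Cov}(Z_i,Y).$$
The probability in the statement is $\mathbb EW-\mathbb EZ_i$, so it is at most $\mathrm{Cov}(Z_i,Y)/\mathbb EY$.

The Harris inequality also gives $\mathbb EY\ge\varphi(u)^{|J|}$. To bound the covariance, we use a device of Newman [13]. The function $\sum_{k\in J}Z_k-Y$ is non-decreasing in each $Z_k$, and hence in $A_u$. Its covariance with $Z_i$ is therefore non-negative. This says that $\mathrm{Cov}(Z_i,Y)\le\sum_{k\in J}H_{ik}(u,u)$. ∎

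## IV. Main Results

We first show that weakly correlated recovery times force a sharp transition at capacity. A few strongly correlated coordinates are allowed.

**Theorem 9.** Let $\mathcal C$ be transitive with $r\le1/2$. Fix $i\in[N]$ and $D\ge2$. Suppose that
$$Q=\{k\ne i:\ \mathrm{Cov}(\tau_i,\tau_k)>r^2/D\}$$
has at most $1/(Dr)$ elements. Then $\delta(\mathcal C)\le C/\log D$, and for $0<\epsilon\le1/2$,
$$1-g\big((1+\epsilon)r\big)\le CD^{-c\epsilon},\qquad g\big((1-\epsilon)r\big)\le Ce^{-c\sqrt{\epsilon\log D}}.\tag{3}$$

*Proof.* All three quantities to be bounded are at most $1$, so we may assume $D\ge40$. Put $V=[N]\setminus(Q\cup\{i\})$ and
$$\Omega=\{A\subseteq V:\ i\in\mathrm{cl}(A)\},\qquad f(u)=\mu_u(\Omega).$$
The set $A_u$ meets $Q$ with probability at most $u|Q|$. Hence
$$f(u)\le g(u)\le f(u)+2/D\qquad\text{for }u\le 3r/2.\tag{4}$$
Proposition 2(c) gives $g(4r/3)\ge1/4$, so $f(4r/3)\ge1/5$. Also $f(0)=0$. Thus $\Omega$ is monotone, and there is a point $u_0\le4r/3$ with $f(u_0)=1/5$.

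*Step 1: Correlations are small for most $u$.* Put $\gamma=D^{-1/6}$. Call $u$ *bad* if $H_{ik}(u,u)>\gamma$ for some $k\in V$, and *good* otherwise. Split $[0,1]$ into at most $5/\gamma$ intervals, on each of which $\varphi$ increases by at most $\gamma/4$.

Moving one argument of $H_{ik}$ from $u$ to $v$ changes its value by at most $|\varphi(u)-\varphi(v)|$. So if one of the intervals, say $I$, contains a bad point, then $H_{ik}\ge\gamma/2$ on $I\times I$ for some $k\in V$. Since $H_{ik}\ge0$ everywhere, (2) gives $|I|^2\gamma/2\le r^2/D$. The bad set therefore has measure at most
$$\frac5\gamma\cdot r\sqrt{\frac{2}{\gamma D}}\le 8rD^{-1/4}.\tag{5}$$

*Step 2: A differential inequality.* Let $u\in(0,3r/2]$ be good. Take $\Lambda$ and $J\subseteq V$ from Theorem 7. Since $u\le3/4$, the set $A_u$ avoids $J\cup Q\cup\{i\}$ with probability at least
$$4^{-|J|-1}(1-2/D)\ge4^{-|J|}/8.$$
This event is independent of the event defining $I_J$. When both occur, $i\in\mathrm{cl}(A_u\cup J)\setminus\mathrm{cl}(A_u)$. Lemma 8 now gives
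$$e^{-15\Lambda}\le I_J\le 8\cdot4^{|J|}\,\frac{|J|\,\gamma}{\varphi(u)^{|J|}}\le8\gamma\Big(\frac8{\varphi(u)}\Big)^{2\Lambda}.$$
Taking logarithms and using $\Lambda\ge1$, we obtain
$$\tfrac16\log D\le22\,\Lambda\log\big(e/\varphi(u)\big).$$
Since $\varphi\ge f$ and $u(1-u)\le3r/2$, it follows that
$$f'(u)\ge w\,\frac{f(u)(1-f(u))}{\log(e/f(u))},\qquad\text{where } w=\frac{\log D}{200\,r}.\tag{6}$$

*Step 3: Integration.* By (5), the bad set has measure at most $1/w$. At bad points we use only that $f$ is increasing.

At good points of $[u_0,3r/2]$ we have $f\ge1/5$. So (6) shows that $-\log(1-f)$ has derivative at least $w/14$ there. Hence
$$1-f(u)\le\exp\Big(-\frac{w(u-u_0)-1}{14}\Big)\qquad\text{for }u_0\le u\le3r/2.\tag{7}$$

At good points of $(0,u_0]$ we have $1-f\ge4/5$. So (6) shows that $\log^2(e/f)$ has derivative at most $-w$ there. Its value at $u_0$ exceeds $1$. Hence
$$f(u)\le \exp\Big(1-\sqrt{w(u_0-u)}\Big)\qquad\text{for }0<u\le u_0.\tag{8}$$

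*Step 4: Location of the transition.* By (4) and (8),
$$\int_0^{u_0}g\le\frac{2e}{w}+\frac{3r}{D}\le \frac Cw.$$
By (7), the integral of $1-g$ over $[u_0,3r/2]$ is at most $C/w$. Since $3r/2-u_0\ge r/6$, Proposition 2(c) and (7) give
$$\int_{3r/2}^1(1-g)\le8r\big(1-f(3r/2)\big)\le Cre^{-wr/84}\le \frac Cw.$$
The area theorem can be written as
$$r-u_0=\int_{u_0}^1(1-g)-\int_0^{u_0}g.$$
It follows that $|r-u_0|\le C/w$. Therefore
$$r\,\delta(\mathcal C)=\int_0^rg\le\int_0^{u_0}g+|r-u_0|\le \frac Cw,$$
which is the bound on the deficiency.

If $\epsilon r\le|r-u_0|$, then $\epsilon\log D\le C$, and (3) holds trivially for a suitable constant. Otherwise $(1-\epsilon)r<u_0<(1+\epsilon)r$. Substituting these two points into (8) and (7), and using (4) and $w|r-u_0|\le C$, gives (3). ∎

Proposition 6 converts the hypothesis of Theorem 9 into a condition on the symmetry group.

**Theorem 10.** Let $\mathcal C$ be transitive, of any rate, and let $D\ge2$. Suppose that the suborbits of size less than $D/\rho$ contain at most $1/(D\rho)$ coordinates in total. Then $\delta(\mathcal C)\le C/\log D$, and for $0<\epsilon\le1/2$,
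$$h(1-r-\epsilon\rho)\le\begin{cases}CD^{-c\epsilon}&\text{if }r\le1/2,\\[2pt] Ce^{-c\sqrt{\epsilon\log D}}&\text{if }r>1/2.\end{cases}\tag{9}$$

*Proof.* Suppose $r\le1/2$. By Proposition 6, every member of $Q$ lies in a suborbit of size less than $D/r$. So Theorem 9 applies, and the first bound in (3) gives (9).

If $r>1/2$, apply Theorem 9 in the same way to the dual code, whose rate is $\rho$. We have $h(1-r-\epsilon\rho)=g^\perp((1-\epsilon)\rho)$, so the second bound in (3) gives (9). ∎

The next theorem, together with Proposition 4, proves the theorem stated in the introduction.

**Theorem 11.** A doubly transitive code with $m\ge2$ satisfies $\delta(\mathcal C)\le C/\log m$, and satisfies (9) with $m$ in place of $D$. A sequence of doubly transitive codes achieves capacity under bit-MAP decoding if and only if $m_n\to\infty$.

*Proof.* The bounds are trivial for $m<4$. For $m\ge4$, take $D=m/2\ge\sqrt m$ in Theorem 10. The only suborbit has size $N-1\ge D/\rho$, so the hypothesis holds. This proves the bounds and the sufficiency of $m_n\to\infty$.

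For necessity, Proposition 4 allows us to replace any code by its dual, so assume $r\le1/2$. At $u=3r/2\le 3/4$, no symbol is received with probability $(1-u)^N\ge e^{-2uN}=e^{-3m}$. Hence $h(1-r-\rho/2)\ge e^{-3m}$, and capacity forces $m_n\to\infty$. ∎

For codes that are only transitive, pairwise correlation is the sole obstruction.

**Theorem 12.** A sequence of transitive codes with rates $r_n\le1/2$ achieves capacity under bit-MAP decoding if and only if
$$\max_{k\ne i}\mathrm{Cov}(\tau_i,\tau_k)=o(r_n^2).$$

*Proof.* Sufficiency follows from Theorem 9 with $Q=\emptyset$ and $D\to\infty$.

For necessity, let $\theta_i=\min\{u:i\in\mathrm{cl}(A_u\setminus\{i\})\}$. Its distribution function is $g$, so $\mathbb E|\theta_i-r|=2r\,\delta(\mathcal C)$. This is $o(r)$ by Proposition 4. Proposition 2(c), with $u=2r$, gives $\Pr(\theta_i>2\ell r)\le2^{-\ell}$ for all $\ell$. These uniform exponential tails imply $\mathbb E(\theta_i-r)^2=o(r^2)$.

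Now $\tau_i=\min(U_i,\theta_i)$, so $\tau_i$ is within $o(r)$ of $\min(U_i,r)$ in $L^2$. The variables $\min(U_i,r)$ are independent and bounded by $r$. The Cauchy–Schwarz inequality gives the claim. ∎

Finally, we pass from bits to blocks.

**Theorem 13.** Consider a sequence of doubly transitive codes with $m\to\infty$ and
$$\frac{N-K}{d_{\min}}\le e^{o(\sqrt{\log m})}.$$
Then the sequence achieves capacity under block-MAP decoding. If the rates are at most $1/2$, it suffices that $(N-K)/d_{\min}\le m^{o(1)}$.

*Proof.* For $p\le1-r$, inequality (1) gives $P_B(p)\le (N-K)h(p)/d_{\min}$. Apply Theorem 11. ∎

## V. Applications

### A. Affine-Invariant and Geometric Codes

Affine-invariant codes are doubly transitive [1, Section V-A]. They include generalized Reed–Muller codes, extended primitive narrow-sense BCH codes, and their duals. The code spanned by the incidence vectors of the subspaces of a given dimension in a finite projective space is also doubly transitive, as is its dual. By Theorem 11, any sequence drawn from these families achieves capacity under bit-MAP decoding when $m\to\infty$. The field size, degree and number of variables may vary in any manner.

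### B. Bose–Chaudhuri–Hocquenghem Codes

Let $N=2^n$, let $\alpha$ be a primitive element of $\mathbb F_N$, and let $1\le v\le N-2$. Consider the binary cyclic code of length $N-1$ whose zeros are $\alpha,\dots,\alpha^v$ and their conjugates. Adding a parity bit gives $\mathrm{eBCH}(v,n)$. Its redundancy $R=N-K$ and minimum distance satisfy [16]
$$v+1\le R\le nv+1,\qquad d_{\min}\ge v+1.$$
In particular, $R/d_{\min}\le n$.

**Theorem 14.** Every sequence of codes $\mathrm{eBCH}(v,n)$ with $\min(K,N-K)\to\infty$ achieves capacity under block-MAP decoding.

*Proof.* By passing to subsequences, it is enough to treat four cases.

*Case 1: $r\le1/2$ and $v\ge N/4$.* Here $R/d_{\min}\le4$, and Theorem 13 applies.

*Case 2: $r\le1/2$ and $v<N/4$.* Suppose the $n$-digit binary expansion of $j\in[N-1]$ has no two cyclically consecutive zeros. Every cyclic shift of it is at least $N/4$, so $\alpha^j$ is not a zero of the code. Fixing alternate digits to $1$ shows that there are at least $2^{\lfloor n/2\rfloor}$ such $j$. Thus $m=K\ge2^{\lfloor n/2\rfloor}$. Since $R/d_{\min}\le n$, Theorem 13 applies.

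*Case 3: $r>1/2$ and $v\ge N^{1/5}$.* Here $m=R\ge2^{n/5}$, and Theorem 13 applies again.

*Case 4: $r>1/2$ and $v<N^{1/5}$.* A classical first-moment argument suffices. For a dual codeword $y$, put $b(y)=N^{-1}\sum_x(-1)^{y_x}$. The Carlitz–Uchiyama bound [16, Ch. 9] gives $|b(y)|\le v/\sqrt N$ unless $y$ is constant.

Fix $\epsilon$, and draw $s=\lfloor(1-\epsilon/2)R\rfloor$ columns of a parity-check matrix independently and uniformly. By orthogonality of characters, the expected number of subsets of $[s]$ whose columns sum to zero is
$$2^{-R}\sum_{y\in\mathcal C^\perp}(1+b(y))^s\le2^{s-R}+\big(1+v/\sqrt N\big)^s=1+o(1).$$
The empty subset contributes $1$. So the $s$ columns are linearly independent with probability $1-o(1)$, and this remains true when we condition on distinct positions. At $p=(1-\epsilon)R/N$, the channel erases at most $s$ positions with probability $1-o(1)$. Hence $P_B(p)\to0$. ∎

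### C. Cyclic Codes of Prime Length

Fix a prime power $q$. Let $N\nmid q$ be prime, and let $\omega$ be the order of $q$ modulo $N$. A cyclic code of length $N$ over $\mathbb F_q$ is invariant under $j\mapsto qj$, so all its suborbits have size at least $\omega$. By Theorem 10, such codes achieve capacity under bit-MAP decoding whenever $m\omega/N\to\infty$.

Every non-zero cyclotomic coset has size $\omega$. Thus $m\ge\omega$ whenever $2\le K\le N-2$. Erdős and Murty [17] proved that, for any prescribed function $\eta(N)$ decreasing to $0$, one has $\omega\ge N^{1/2+\eta(N)}$ on a set of primes of relative density one. Take $\eta(N)=1/\sqrt{\log N}$. As $N\to\infty$ along the resulting set of primes, *all* cyclic codes over $\mathbb F_q$ with $2\le K\le N-2$ achieve capacity under bit-MAP decoding.

### D. Information Sets

An information set is a $K$-subset of rank $K$. For a transitive code, the entropy bound of Anari, Oveis Gharan and Vinzant [18] shows that at least a fraction $e^{-m}$ of all $K$-subsets are information sets. Double transitivity makes the loss subexponential.

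**Theorem 15.** For doubly transitive codes with $m\to\infty$, the fraction of $K$-subsets that are information sets is at least $\exp(-O(m\log\log m/\log m))$.

*Proof.* The complements of information sets are the information sets of the dual code, so assume $K=m$. By Theorem 11, Proposition 4 and Markov's inequality, at least half of all $K$-subsets have rank at least $K-s$, where $s=\lceil CK/\log K\rceil$. A random $(K-s)$-subset is therefore independent with probability at least $\frac12\binom Ks^{-1}$.

If $A$ has rank $K-j$, then every information set has at least $j$ elements outside $\mathrm{cl}(A)$. Averaging over the symmetry group shows that at least a fraction $j/K$ of all coordinates lie outside $\mathrm{cl}(A)$. So $s$ further random coordinates complete an independent $(K-s)$-set to an information set with probability at least $s!/K^s$. The product of the two probabilities is at least $\frac12\big(s/(eK)\big)^{2s}$. ∎

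## VI. Discussion

### A. Conditions of Theorem 10

At constant rate, it is enough that the suborbits grow [9]. At vanishing rate this is false. Consider the binary cut code of the complete graph on $n$ vertices. It has rate $2/n$, and its smallest suborbit has size $2(n-2)$ for large $n$. An erased edge cannot be recovered if all other edges at one of its endpoints are erased. At $u=(1+\epsilon)r$, this happens at a given endpoint with probability tending to $e^{-2(1+\epsilon)}$. The suborbit has size of order $1/\rho$, which is the scale that Theorem 10 excludes.

More generally, fix $k$ and consider codes indexed by the $k$-subsets of $[n]$, with every permutation of $[n]$ acting as a symmetry. The orbits of a point stabilizer in $S_n$, other than the point itself, have sizes of order $n,n^2,\dots,n^k$. Proposition 6 and Theorem 10 apply equally to these orbits. So such codes achieve capacity under bit-MAP decoding if $m\to\infty$ and each ratio $m/n^j$, for $1\le j<k$, tends to $0$ or $\infty$. Failure is confined to dimensions or redundancies comparable to an integer power of $n$.

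### B. Open Problems

Since $\mathrm{rk}(A_r)\le\min(K,|A_r|)$, binomial fluctuations give $\delta(\mathcal C)\ge c/\sqrt m$ for every transitive code. We do not know where the worst case for doubly transitive codes lies between this bound and $C/\log m$. At constant rate, our upper bound has the same order as the width bound of [1]. For Reed–Muller codes of constant rate, [7] gives a much stronger one.

Two further questions remain. The first is whether the second bound in (9) can be improved to a power of $D$, uniformly in the rate. The loss comes from the factor $\log(e/f)$ in (6). The second is whether the distance condition in Theorem 13 can be removed at all rates. Our argument does not settle either question.

## VII. Conclusion

Doubly transitive linear codes achieve erasure capacity under bit-MAP decoding exactly when their dimension and redundancy both tend to infinity. No relation to the blocklength or the field is needed. The argument rests on two facts about erasure decoding: a recovered symbol can replace a received one, and the total covariance of the logarithmic recovery times equals the dimension. Together they rule out the boosters that allow other symmetric monotone functions to have coarse thresholds.

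## Appendix I. Proofs from Section II

### A. Proof of Proposition 2

The derivative of $\mathbb E\,\mathrm{rk}(A_u)$ is
$$\sum_i\mathbb E\big[\mathrm{rk}(A_u\cup\{i\})-\mathrm{rk}(A_u\setminus\{i\})\big]=N(1-g(u)).$$
This proves a).

Let $A$ and $B$ partition $[N]\setminus\{i\}$. Then $i\in\mathrm{cl}(A)$ exactly when some dual codeword is non-zero at $i$ and vanishes on $B$. This holds exactly when $i$ is outside the closure of $B$ in the dual code, which proves b).

For c), monotonicity and a) give $u(1-g(u))\le r$. Put $u_\ell=1-(1-u)^\ell$. The union of $\ell$ independent copies of $A_u$ is distributed as $A_{u_\ell}$. If it fails to determine symbol $i$ extrinsically, then so does every copy. This gives the second inequality. Finally, $u_{\ell+1}-u_\ell\le u$, so
$$\int_u^1(1-g)\le\sum_{\ell\ge1}u\,(1-g(u))^\ell=u\,\frac{1-g(u)}{g(u)}.\qquad∎$$

### B. Proof of Proposition 4

Put $\eta=h(1-r-\epsilon\rho)$. Monotonicity of $h$ gives $\epsilon\eta\le\delta$, so $\delta\to0$ implies capacity.

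Conversely, if $r>1/2$, then $\rho=1-r$ and $\delta\le\eta+\epsilon$. If $r\le1/2$, apply Proposition 2(c) at $u=(1+\epsilon)r$ to get
$$\delta\le\epsilon+\frac32\cdot\frac{\eta}{1-\eta}.$$
Hence capacity implies $\limsup\delta\le\epsilon$ for every $\epsilon$.

Let $e_j$ be the expected rank of a uniformly random $j$-subset. The increment $e_{j+1}-e_j$ is the probability that a random coordinate lies outside the closure of $j$ other random coordinates. It is non-increasing in $j$, so $e_j$ is concave. Since $\mathbb E|A_r|=K$, Jensen's inequality and Proposition 2(a) give $e_K\ge\mathbb E\,\mathrm{rk}(A_r)=K-m\delta$. ∎

## Appendix II. Proofs from Section III

Put $\sigma^2=u(1-u)$ and $\chi_j=(x_j-u)/\sigma$. The products $\chi_S=\prod_{j\in S}\chi_j$ form an orthonormal basis of $L^2(\mu_u)$. Let $\Delta_jG=G|_{x_j=1}-G|_{x_j=0}$, and let $\Delta_J$ be the composition of $\Delta_j$ over $j\in J$. Then
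$$\Delta_JG=\sigma^{-|J|}\sum_{S\supseteq J}\hat G(S)\chi_{S\setminus J}.\tag{10}$$

**Lemma 16** (cf. [11, Section 3]). If $G$ has degree at most $d$, then
$$\|G\|_4^4\le72^d\,\|G\|_2^2\,\max_J\|\Delta_JG\|_2^2,$$
where the maximum includes $J=\emptyset$.

*Proof.* Let $\xi_j$ be independent and uniform on $\{\pm\sqrt2\}$. For real $a,b$, we have $4|ab^3\chi_j^3|\le2a^2b^2\chi_j^2+2b^4\chi_j^4$. Also $\mathbb E\chi_j^4\le\sigma^{-2}$. Hence
$$\mathbb E(a+b\chi_j)^4\le a^4+8a^2b^2+3\sigma^{-2}b^4\le\mathbb E(a+b\xi_j)^4+3\sigma^{-2}b^4.$$
Write $G=P(\chi_1,\dots,\chi_M)$ with $P$ multilinear, and let $P_J$ be the formal derivative of $P$ in the variables of $J$. Applying the last inequality to one variable at a time gives
$$\|G\|_4^4\le\sum_J(3\sigma^{-2})^{|J|}\,\mathbb E\,P_J(\xi)^4.$$

Let $a_J=\sum_{S\supseteq J}\hat G(S)^2=\sigma^{2|J|}\|\Delta_JG\|_2^2$. Bonami's inequality [19, Ch. 9] states that $\mathbb EB^4\le9^k(\mathbb EB^2)^2$ for a polynomial $B$ of degree at most $k$ in independent uniform signs. The polynomial $P_J$ has degree at most $d-|J|$, and $\mathbb E\,P_J(\xi)^2\le2^{d-|J|}a_J$. So $\mathbb E\,P_J(\xi)^4\le36^{d-|J|}a_J^2$, and
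$$\|G\|_4^4\le36^d\sum_Ja_J\,\|\Delta_JG\|_2^2.$$
The lemma follows because $\sum_Ja_J=\sum_S2^{|S|}\hat G(S)^2\le2^d\|G\|_2^2$. ∎

### A. Proof of Theorem 7

Let $F=\mathbf 1_\Omega$ and $\nu=\mathrm{Var}(F)=f(1-f)$. Each $\Delta_jF$ is an indicator function with mean $I_{\{j\}}$, and $\sum_jI_{\{j\}}=f'$ by the Margulis–Russo formula. By (10),
$$\sum_S|S|\,\hat F(S)^2=\sigma^2f'=\Lambda\nu.$$
Thus $\Lambda\ge1$. Put $d=\lfloor2\Lambda\rfloor$. By Markov's inequality, the sets with $1\le|S|\le d$ carry Fourier weight at least $\nu/2$.

Let $\beta=\max_{1\le|J|\le d}\|\Delta_JF\|_2^2$. Let $G_j$ be the orthogonal projection of $\Delta_jF$ onto degrees at most $d-1$. Then $\|G_j\|_2^2\le I_{\{j\}}$, and (10) shows that $\|\Delta_JG_j\|_2^2\le\beta$ for every $J$. Hölder's inequality and Lemma 16 give
$$\|G_j\|_2^2=\mathbb E[G_j\,\Delta_jF]\le\|G_j\|_4\,I_{\{j\}}^{3/4}\le(72^d\beta)^{1/4}I_{\{j\}}.$$
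Summing over $j$, we obtain
$$\frac\nu2\le\sigma^2\sum_j\|G_j\|_2^2\le(72^d\beta)^{1/4}\Lambda\nu.$$
Hence $\beta\ge72^{-d}(2\Lambda)^{-4}$.

Choose $J$ attaining $\beta$. We have $|\Delta_JF|\le2^d$. By monotonicity, $\Delta_JF$ vanishes outside the event defining $I_J$. Since $x^4\le5^x$ for $x>0$, we conclude that
$$I_J\ge4^{-d}\beta\ge1440^{-2\Lambda}\ge e^{-15\Lambda}.\qquad∎$$
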